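# Optimal-time L¹-Potts estimation of weighted scalar and unweighted circle-valued signals

Claude

*Autonomous unpublished manuscript*

The L¹-Potts estimator fits a piecewise constant signal to data by minimizing the absolute deviations plus a penalty for each jump. For $N$ samples with $K\ge 2$ distinct values, Storath, Weinmann and Unser compute it in $\mathcal O(KN)$ time. We reduce this to $\mathcal O(N\log K)$ in two settings. For equal weights, we give a deterministic algorithm for both real-valued and circle-valued data. For arbitrary positive weights and real-valued data, we give a randomized algorithm that is always exact and meets the bound in expectation. We also prove that $\Omega(N\log K)$ time is necessary in the algebraic model of computation, even with equal weights and zero-error randomization. For circle-valued data with arbitrary weights we obtain only $\mathcal O(N\log^2K)$.

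Keywords: circle-valued data; convex hull; jump penalization; least absolute deviation; lower bound; Potts estimator.

## 1. Introduction

Many measured signals stay at one level for a while and then change abruptly. Examples are DNA copy numbers, which are real-valued, and the angles of a stepping molecular motor, which are circle-valued. When the measurements contain outliers, a natural estimate of such a signal is a solution of the Potts problem

$$\min_{x\in X^N}\ \gamma\,\|\nabla x\|_0+\sum_{n=1}^N w_n\,d(x_n,y_n).\tag{$\mathcal P_\gamma$}$$

Here $y\in X^N$ is the data, $\gamma$ and the weights $w_n$ are positive, and $\|\nabla x\|_0$ counts the indices with $x_n\ne x_{n+1}$. The space $X$ is either $\mathbb R$ with its usual distance or the circle $\mathbb T$ with arc length. Points of $\mathbb T$ are given as angles in $[0,2\pi)$. We write $V=\{y_1,\dots,y_N\}$ and $K=|V|$, and assume $K\ge2$.

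We ask how fast $(\mathcal P_\gamma)$ can be solved exactly in the worst case. We use the algebraic model: arithmetic operations and comparisons of real numbers have unit cost, and real numbers cannot be converted to integers or addresses.

### 1.1 Prior and related work

For real-valued data, Friedrich *et al.* (2008) obtained $\mathcal O(N^2\log N)$ time, and Weinmann *et al.* (2015) obtained $\mathcal O(N^2)$. Storath *et al.* (2017, Theorem 3) proved the bound $\mathcal O(KN)$ for both data spaces. (On the circle their $K$ also counts antipodal points, which at most doubles it.) This is the best published worst-case bound that we know of.

Pruning methods are often much faster in practice; see Killick *et al.* (2012), Rigaill (2015), Maidstone *et al.* (2017) and Romano *et al.* (2026). Fearnhead & Rigaill (2019) apply functional pruning to the absolute loss, with a quadratic worst-case guarantee. Near-linear bounds are known for sorted data (Grønlund *et al.*, 2017) and for segment costs with few, explicitly listed, violations of the Monge inequalities (Chen, 2026).

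Our tools come from computational geometry. Overmars & van Leeuwen (1981) represent a convex hull by a tree of common tangents, called bridges. Chazelle (1985) and Hershberger & Suri (1992) repair bridges cheaply when points are only deleted. Shen Xin (2026) maintains the minimum of an integer array of length $K$ under the addition of functions with one breakpoint. An update takes $\mathcal O(\log K)$ time for bounded integer slopes and $\mathcal O(\log^2K)$ time in general. Like ours, that work exploits integer slopes and uses reversibly spliced hull lists with affinely invariant edge data. Its updates are additive, whereas the Potts recursion also truncates a function at a constant.

We further use a recursion over time in the manner of Bentley & Saxe (1980), skip lists (Pugh, 1990), and the principle that random ranks make expensive rebuilding rare (Seidel & Aragon, 1996).

### 1.2 Contributions

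We prove (i) a deterministic $\mathcal O(N\log K)$ bound for equal weights on $\mathbb R$ and $\mathbb T$; (ii) the same bound in expectation for arbitrary weights on $\mathbb R$; and (iii) a matching lower bound. Table 1 collects the results.

The idea behind (i) is that, with equal weights, only $\mathcal O(m)$ candidate levels are needed for the next $m$ samples, and one convex hull computation finds them. This fails for arbitrary weights. For (ii), we show that obsolete candidates can be discarded in such a way that a hull vertex between two surviving candidates is never hidden again. For (iii), we use a Potts problem to test a majorization relation between two vectors.

TABLE 1. *Time for solving $(\mathcal P_\gamma)$ in the algebraic model. The bound of Storath et al. (2017) is $\mathcal O(KN)$ in all four cases.*

| | Real-valued data | Circle-valued data |
|---|---|---|
| Equal weights | $\Theta(N\log K)$ | $\Theta(N\log K)$ |
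| Arbitrary weights | $\Theta(N\log K)$ expected | $\mathcal O(N\log^2K)$, $\Omega(N\log K)$ |

### 1.3 Outline of the article

Section 2 treats equal weights and Section 3 arbitrary weights. Section 4 gives the lower bound. Section 5 covers the jump-constrained problem and the computation for all $\gamma$. The proofs are collected in the Appendix.

## 2. Computation of the Potts estimator for equal weights

### 2.1 The recursion and its envelopes

In this subsection the weights are arbitrary. Let $c_0,c_1,\dots$ be real *entry costs*, and define

$$S_{l,r}(v)=\sum_{l<j\le r}w_j\,d(v,y_j),\qquad f_{l,r}=\min_{l\le i<r}\,(c_i+S_{i,r}).$$

Put $f_n=f_{0,n}$ and $f_0=+\infty$. Let $z_n=\min_X f_n$, and let $v_n$ denote a minimizer. The definitions give, for $l<k<r$,

$$f_{l,r}=\min\{f_{l,k}+S_{k,r},\ f_{k,r}\},\tag{1}$$

and in particular

$$f_n=g_n+w_n\,d(\cdot,y_n),\qquad g_n:=\min\{f_{n-1},c_{n-1}\}.\tag{2}$$

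Our algorithms compute all pairs $(z_n,v_n)$. They only require that $c_n$ is available once $z_n$ is known.

For the Potts problem, take $c_0=0$ and $c_n=z_n+\gamma$. Conditioning on the last segment shows that $z_n$ is the optimal value for $y_1,\dots,y_n$. To recover a solution, start at $n=N$ and scan backwards to an index $i$ with $c_i+S_{i,n}(v_n)=z_n$. Assign the level $v_n$ to the window $(i,n]$ and continue from $i$. This takes $\mathcal O(N)$ time in total.

**LEMMA 1.** (a) For $i<n$, the function $S_{i,n}$ attains its minimum at one of $y_{i+1},\dots,y_n$.

(b) If $X=\mathbb R$, or if $X=\mathbb T$ and the weights are equal, then the piecewise linear function $f_{l,r}$ has at most $3(r-l)$ breakpoints.

On the line, (a) is classical and (b) is the counting argument familiar from functional pruning (Rigaill, 2015). In both cases of (b), formula (1) can be evaluated in $\mathcal O(r-l)$ time by merging breakpoint lists, provided the samples of the window are sorted by value.

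### 2.2 Reduction of the search space on a window

Now let the weights be equal. After rescaling $\gamma$, they are all $1$.

**LEMMA 2.** Let $\emptyset\ne U\subseteq V$, let $A:U\to\mathbb R$ be arbitrary, and let $m=r-l$. For each integer $s$ with $|s|\le2m$, choose a minimizer $u_s\in U$ of

$$A(v)+\sum_{l<j\le r}|v-y_j|-sv.$$

Then for every $n\in(l,r]$, the minimum of $A+S_{l,n}$ over $U$ is attained in $U'=\{u_s:|s|\le2m\}$.

The sum in the lemma uses ordinary absolute values even when $X=\mathbb T$. The set $U'$ has at most $4m+1$ elements. For sorted input it is found in $\mathcal O(|U|+m)$ time: compute the lower convex hull of the graph of $A+\sum_j|\cdot-y_j|$, and traverse it as $s$ increases.

### 2.3 Complete solver

Algorithm 1 processes one window. It receives a sorted table $A$ that stands in for $f_l$. A table has the value $+\infty$ outside its domain $U$.

```
Algorithm 1: Solve(l, r, A)
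Output: f_{l,r}; also records z_n, v_n, c_n for l < n ≤ r

if U is not empty, restrict A to the set U' of Lemma 2
if r = l + 1 then
    z_r ← min{ c_l , min_U (A + d(·, y_r)) }
    v_r ← y_r if z_r = c_l, otherwise a minimizer in U
    compute c_r
    return c_l + d(·, y_r)
k ← ⌊(l + r)/2⌋
f_{l,k} ← Solve(l, k, A)
A' ← min{ A + S_{l,k} , f_{l,k} } on U ∪ {y_{l+1}, ..., y_r}
f_{k,r} ← Solve(k, r, A')
return min{ f_{l,k} + S_{k,r} , f_{k,r} }
```

The complete solver cuts the signal into *phases* of $K$ samples, the last one possibly shorter. For a phase $(l,r]$ it calls Algorithm 1 with $A=f_l|_V$, or with the empty table if $l=0$. It then obtains $f_r|_V$ from (1).

**THEOREM 3.** For equal weights and real-valued or circle-valued data, a global minimizer of $(\mathcal P_\gamma)$ can be computed deterministically in $\mathcal O(N\log K)$ time and $\mathcal O(N)$ memory.

## 3. Computation of the Potts estimator for arbitrary weights

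In Sections 3.1–3.3 we take $X=\mathbb R$.

### 3.1 Reduction to operations on a point set

A variant of Algorithm 1 supplies the right tangent of $g_n$ at $y_n$. Its table holds the pairs $(f_l(v),f_l'(v+))$. Pairs are added componentwise and minimized lexicographically. The first line now restricts the table to $\{y_{l+1},\dots,y_r\}$. At the leaf with $r=n$, taking the minimum with $(c_{n-1},0)$ yields

$$\lambda_n(v)=g_n(y_n)+g_n'(y_n+)(v-y_n).$$

The leaf returns $c_{n-1}+w_n|\cdot-y_n|$. It remains to compute $z_n$ and $v_n$ at that leaf.

For this we maintain a set $P\subseteq V$, initially empty, with *heights* $a:P\to\mathbb R$. We identify $u\in P$ with the point $(u,a(u))$. Three operations at a position $x\in V$ are allowed.

- **(O1)** Add $w|\cdot-x|$ to $a$, where $x\in P$ and $w>0$.
- **(O2)** Delete $x$ from $P$.
- **(O3)** Insert $x$ with a given height. If $x$ has neighbours in $P$ on both sides, the new point must lie on or above their chord.

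Sample $n$ is processed as follows.

1. If $y_n\in P$ and $a(y_n)>g_n(y_n)$, delete $y_n$.
2. If now $y_n\notin P$, repeatedly delete a neighbour $u$ of $y_n$ with $a(u)>\lambda_n(u)$, trying the left one first. When no such neighbour remains, insert $y_n$ with height $g_n(y_n)$.
3. Add $w_n|\cdot-y_n|$ to $a$.

**LEMMA 4.** Every insertion in this procedure satisfies the condition in (O3). After sample $n$ we have $\min_Pa=z_n$, and every minimizer of $a$ minimizes $f_n$. At most $3N$ operations are performed in total.

### 3.2 Monotone hulls and their bridges

For $u\le v$ in $P$, let $\mathcal H[u,v]$ be the lower convex hull of $P\cap[u,v]$. Its *vertices* are its two ends and the points where its slope strictly increases.

**LEMMA 5.** Suppose $u$ and $v$ belong to $P$ both before and after an operation. Then every vertex of $\mathcal H[u,v]$ remains a vertex, unless it is the deleted point.

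A *node* is a triple $u<b<v$ in $P$, with *span* $[u,v]$, *separator* $b$, and children $[u,b]$ and $[b,v]$. Its *bridge* $(p,q)$ consists of the last vertex $p\le b$ and the first vertex $q\ge b$ of $\mathcal H[u,v]$. Either $p=b=q$ or $p<b<q$.

An edge of a child's hull is *good* if it is an edge of $\mathcal H[u,v]$, and *bad* otherwise. The good edges are those to the left of $p$ or to the right of $q$.

**LEMMA 6.** Let $e$ and $e'$ be edges of $\mathcal H[u,b]$ and $\mathcal H[b,v]$, with slopes $s$ and $s'$.

(a) If $s<s'$, the edge whose line is lower at $b$ is good. If $s\ge s'$, the edge whose line is higher at $b$ is bad. In a tie, the conclusion holds for both edges.

(b) If $p=b=q$, all edges are good. Otherwise $e'$ is good exactly when $p$ lies strictly above its line, and $e$ is good exactly when $q$ lies strictly above its line.

This is a form of the tangent search of Overmars & van Leeuwen (1981), and we use it as follows. Take any search for $p$ that asks whether edges of the left hull are good, and any such search for $q$. Run them together. Part (a) always answers one of the two pending questions. Once one search has finished, part (b) answers the remaining questions of the other. Thus finding the bridge costs the sum of the two search times, up to a constant factor.

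### 3.3 A data structure for the point set

Lemma 5 says nothing about a span whose ends change, and the ends of $P$ may change at every step. We therefore use two kinds of nodes. *Inner nodes* move their bridges one vertex at a time. *Outer nodes*, which can be large and short-lived, use finger search.

**States and links.** Let $\sigma$ be the right derivative of the sum of all functions added so far by (O1). The *state* of $u\in P$ is $(a(u),\sigma(u))$. A known state can be updated after an operation in constant time. Any state can be looked up in $\mathcal O(\log K)$ time, using partial sums of $w$ and $wx$ in a balanced tree over $V$ and an offset stored when the point was inserted.

Most states must be obtained faster than that. The *link* of $u<v$ is

$$\bigl(a(v)-a(u)-\sigma(u)(v-u),\ \ \sigma(v)-\sigma(u)\bigr).$$

It converts either state into the other in constant time. An operation at $x\notin[u,v]$ leaves the link unchanged.

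**Cells, blocks and groups.** Let $H$ be the least power of two with $2^{H-1}\ge K$, so that $H=\mathcal O(\log K)$. Each inserted point receives an independent rank in $\{0,\dots,H-1\}$, which is at least $h$ with probability $2^{-h}$ for $h<H$. Let $P_h$ be the set of points of rank at least $h$. These sets are kept as a skip list.

For $0\le h\le H$, put $\alpha_h=\min P_h$ and $\omega_h=\max P_h$. If $P_h$ is empty, let both be the rightmost point of maximal rank.

- An *$h$-cell* is the closed interval between two consecutive points of $P_h$.
- The *$h$-blocks*, for $h<H$, are $[\alpha_h,\alpha_{h+1}]$ and $[\omega_{h+1},\omega_h]$. They may be single points.
- The *groups of level $h$* are the $(h+1)$-cells and the two $h$-blocks.

Every $h$-cell belongs to exactly one group of level $h$. The $2H$ blocks tile $[\min P,\max P]$, and the states of their ends are stored explicitly.

**Inner nodes.** Each group is assembled from its cells, from left to right, by inner nodes. Every block with more than one point is therefore the root of a binary tree whose leaves are $0$-cells. An inner node stores the links from its left end to its separator, its right end and its two bridge ends.

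Every point has a forward and a backward pointer, each carrying a link. A $0$-cell makes its two ends point at each other. *Closing* a node with bridge $p<q$ saves the forward pointer of $p$ and the backward pointer of $q$, and then makes $p$ and $q$ point at each other. *Opening* the node restores the saved pointers. If $p=q$, no pointer changes.

Consequently, the hull of a node is a doubly linked list whenever its subtree is closed and its ancestors are open. Between operations, all inner nodes are closed.

**Block lists.** The hull vertices of each block are also stored in a doubly linked skip list whose pointers carry links. These lists use a second, independent set of ranks. A *finger search* that starts at a given element and ends $\delta$ positions away takes expected time $\mathcal O(1+\log(1+\delta))$; see Pugh (1990) and Brodal (2005). Such a search climbs until the next element on the current level would pass the target, and then descends.

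**Outer nodes.** The $H$ blocks on each side are joined by a complete binary tree of outer nodes. A node of *type* $(h,D)$ covers the blocks of levels $h,\dots,h+D-1$, where $D\in\{2,4,\dots,H\}$ divides $h$. If one child is a single point, the node has the hull of the other child and needs no bridge. Otherwise it stores its bridge with explicit states. Altogether, $\mathcal O(H)$ states are stored explicitly.

The hull of an outer node consists of at most $D$ *pieces*, each a contiguous part of a block's hull, joined by bridges. Traversing its subtree lists these pieces in $\mathcal O(D)$ time.

To find $p$ from a starting vertex $p_0\le p$, list the pieces of the left child. Locate the piece containing $p$ by asking about the edges that end at the first and last vertices of the pieces. Then make a finger search from $p_0$ or from the first vertex of that piece, whichever is further right. The search for $q$ is symmetric. If each target is at most $\delta$ vertices from its starting vertex, the expected time is

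$$\mathcal O\bigl(D+\log(1+\delta)\bigr)=\mathcal O\bigl(D+2^{-D}\delta\bigr).\tag{3}$$

**Updates.** Consider an operation at $x$. Let $\rho$ be the rank of $x$ for (O2) and (O3), and let $\rho=-1$ for (O1). Let $I_h$ be the closed interval between the nearest points of $P_{h+1}\setminus\{x\}$ on either side of $x$. It is unbounded on a side with no such point. A group of level $h$ is *touched* if it lies in $I_h$.

The touched groups of levels $h\le\rho$ are *rebuilt*, as are the outer nodes of type $(h,D)$ with $h\le\rho$. All other nodes are *kept*. In a rebuilt node, the bridge searches start at the ends of the span. In a kept node, they start at the old bridge ends. If such an end is being deleted, they start instead at the next old hull vertex away from the separator.

The update has five steps.

1. Record the starting vertices in the kept outer nodes containing $x$. Search for $x$ in the lists of the blocks containing it. Open the inner nodes of the touched groups from the top down, recording their starting vertices and reading off states from the links.
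2. Update the sets $P_h$, the partial sums and all known states. Reset the pointers of the $0$-cells containing $x$. Look up the states of the ends of these cells, and of the cells and blocks needed for rebuilding.
3. From the bottom up, find the bridges in the touched groups by stepping along the linked lists. Store the new links and close the nodes.
4. Construct the lists of the rebuilt blocks. Repair the lists of the other blocks containing $x$.
5. From the bottom up, find the bridges of the outer nodes that are rebuilt or contain $x$.

**PROPOSITION 7.** Fix a sequence of $M$ operations and queries, starting from $P=\emptyset$ and independent of the random choices. A query may ask for a height, for the neighbours of a position, or for the leftmost minimizer of $a$. The structure processes the sequence correctly in expected time $\mathcal O(K+M\log K)$.

### 3.4 Complete solver

**THEOREM 8.** For real-valued data and arbitrary positive weights, there is a randomized algorithm that always returns a global minimizer of $(\mathcal P_\gamma)$ and takes expected time $\mathcal O(N\log K)$ on every input.

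On the circle, $d(\cdot,y_n)$ has a concave kink at the antipode, so Lemma 5 fails. For completeness, we record what known data structures give when inserted into the recursion.

**PROPOSITION 9.** For circle-valued data and arbitrary positive weights, a global minimizer of $(\mathcal P_\gamma)$ can be computed deterministically in $\mathcal O(N\log^2K)$ time.

## 4. A matching lower bound

A Potts estimate need not reveal the sorted order of the data, so the lower bound for sorting does not apply directly. However, the optimal value can test many partial sums of order statistics at once.

**THEOREM 10.** Let $X=\mathbb R$ or $X=\mathbb T$. Consider a deterministic or zero-error randomized algorithm in the algebraic model that solves $(\mathcal P_\gamma)$ with unit weights for all $y$ and $\gamma$. For all $2\le K\le N$, there is an instance of length $N$ with at most $K$ distinct values on which its expected time is $\Omega(N\log K)$.

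Theorems 3 and 8 are therefore optimal in this model.

## 5. The J-jump sparsity problem and all parameters simultaneously

The $J$-jump sparsity problem asks for a minimizer of $\sum_nw_nd(x_n,y_n)$ subject to $\|\nabla x\|_0\le J$. Let $L=\|\nabla y\|_0$. Storath *et al.* (2017, Theorems 6 and 8) solve this problem in $\mathcal O(KNJ)$ time, and solve $(\mathcal P_\gamma)$ for all $\gamma$ in $\mathcal O(KNL)$ time. Since our algorithms accept general entry costs, both bounds improve.

**COROLLARY 11.** In the setting of Theorem 3, the $J$-jump sparsity problem with $J\ge1$ can be solved in $\mathcal O(JN\log K)$ time, and minimizers of $(\mathcal P_\gamma)$ for all $\gamma>0$ can be found in $\mathcal O(LN\log K)$ time. In the setting of Theorem 8, the same bounds hold in expectation.

## 6. Conclusion

In the algebraic model, the L¹-Potts problem has complexity $\Theta(N\log K)$ for equal weights on the line and on the circle. It has the same expected complexity for arbitrary weights on the line. These are operation counts; we have not measured running times. Two questions remain open: whether Theorem 8 can be made deterministic, and whether $\mathcal O(N\log K)$ is attainable for arbitrary weights on the circle.

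## References

Ben-Or, M. (1983) Lower bounds for algebraic computation trees. *Proc. 15th ACM Symposium on Theory of Computing*, 80–86.

Bentley, J. L. & Saxe, J. B. (1980) Decomposable searching problems I. *J. Algorithms*, **1**, 301–358.

Brodal, G. S. (2005) Finger search trees. *Handbook of Data Structures and Applications*. Chapman & Hall/CRC.

Chazelle, B. (1985) On the convex layers of a planar set. *IEEE Trans. Inf. Theory*, **31**, 509–517.

Chen, Y. (2026) Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733.

Davenport, H. & Schinzel, A. (1965) A combinatorial problem connected with differential equations. *Amer. J. Math.*, **87**, 684–694.

Fearnhead, P. & Rigaill, G. (2019) Changepoint detection in the presence of outliers. *J. Am. Stat. Assoc.*, **114**, 169–183.

Friedrich, F., Kempe, A., Liebscher, V. & Winkler, G. (2008) Complexity penalized M-estimation: fast computation. *J. Comput. Graph. Stat.*, **17**, 201–224.

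Grønlund, A., Larsen, K. G., Mathiasen, A., Nielsen, J. S., Schneider, S. & Song, M. (2017) Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204.

Hershberger, J. & Suri, S. (1992) Applications of a semi-dynamic convex hull algorithm. *BIT*, **32**, 249–267.

Killick, R., Fearnhead, P. & Eckley, I. (2012) Optimal detection of changepoints with a linear computational cost. *J. Am. Stat. Assoc.*, **107**, 1590–1598.

Li, C. (2026) The Li-Chao tree: algorithm specification and analysis. arXiv:2603.07948.

Maidstone, R., Hocking, T., Rigaill, G. & Fearnhead, P. (2017) On optimal multiple changepoint algorithms for large data. *Stat. Comput.*, **27**, 519–533.

Overmars, M. H. & van Leeuwen, J. (1981) Maintenance of configurations in the plane. *J. Comput. Syst. Sci.*, **23**, 166–204.

Pugh, W. (1990) Skip lists: a probabilistic alternative to balanced trees. *Commun. ACM*, **33**, 668–676.

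Rigaill, G. (2015) A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Soc. Fr. Stat.*, **156**, 180–205.

Romano, G., Liehrmann, A., Fearnhead, P. & Rigaill, G. (2026) Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

Seidel, R. & Aragon, C. R. (1996) Randomized search trees. *Algorithmica*, **16**, 464–497.

Shen Xin (2026) ShenBao: dynamic discrete lower envelopes under structured function updates. arXiv:2612.12944.

Storath, M., Weinmann, A. & Unser, M. (2017) Jump-penalized least absolute values estimation of scalar or circle-valued signals. *Inf. Inference*, **6**, 225–245.

Weinmann, A., Storath, M. & Demaret, L. (2015) The L¹-Potts functional for robust jump-sparse reconstruction. *SIAM J. Numer. Anal.*, **53**, 644–673.

## Appendix. Proofs

A *convex kink* of a continuous piecewise linear function is a point where its slope strictly increases.

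**Proof of Lemma 1.** (a) The function $S_{i,n}$ is concave on each interval or arc between consecutive values among $y_{i+1},\dots,y_n$. On the line, it also increases away from their range.

(b) Put $m=r-l$ and $\varphi_i=c_i+S_{i,r}$. First let $X=\mathbb R$, and label each $v$ by the least $i$ that minimizes $\varphi_i(v)$. For $i<j$, the difference $\varphi_i-\varphi_j=c_i-c_j+S_{i,j}$ is convex. Hence $\{\varphi_i\le\varphi_j\}$ is an interval. It contains all points labelled $i$ and no point labelled $j$.

The sequence of labels from left to right therefore contains no alternation of two labels of length four. Such a sequence on $m$ labels has at most $2m-1$ runs (Davenport & Schinzel, 1965). Inside a run, breakpoints occur only at the $m$ samples. This gives at most $3m$ breakpoints.

Now let $X=\mathbb T$ and rescale to unit weights. If $f_{l,r}(v)=\varphi_i(v)$, then $f_{l,r}\le\varphi_i$ implies that the slope jump of $f_{l,r}$ at $v$ is at most that of $\varphi_i$. The latter is at most twice the number of samples in the window equal to $v$. So there are at most $m$ positive jumps, and their sum is at most $2m$. All jumps are integers, and they sum to zero around the circle. Hence there are at most $2m$ negative jumps. □

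**Proof of Lemma 2.** Write $d(v,y)=|v-y|-\psi_y(v)$. On the line, $\psi_y=0$. On $[0,2\pi)$, we have $\psi_y(v)=2\max\{|v-y|-\pi,0\}$. In both cases $\psi_y$ is convex with slopes in $\{-2,0,2\}$. Put

$$G=A+\sum_{l<j\le r}|\cdot-y_j|,\qquad Q_n=\sum_{l<j\le n}\psi_{y_j}+\sum_{n<j\le r}|\cdot-y_j|.$$

Then $A+S_{l,n}=G-Q_n$. The function $Q_n$ is convex and piecewise linear with integer slopes in $[-2m,2m]$. Thus $Q_n(v)=\max_s(sv+\beta_s)$, where $s$ ranges over some of these integers. It follows that

$$\min_U(G-Q_n)=\min_s\min_{v\in U}\bigl(G(v)-sv-\beta_s\bigr)=\min_s\bigl(G(u_s)-su_s-\beta_s\bigr)\ge\min_{U'}(G-Q_n).$$

The reverse inequality holds because $U'\subseteq U$. □

**Proof of Theorem 3.** We show that every call satisfies

$$A\ge f_l\ \text{ on }U,\qquad \min_U(A+S_{l,n})=\min_X(f_l+S_{l,n})\quad(l<n\le r).\tag{A.1}$$

At the start of a phase this follows from Lemma 1(a). It survives the restriction by Lemma 2, and it passes directly to the first recursive call.

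For the second call, (1) gives $f_k=\min\{f_l+S_{l,k},f_{l,k}\}$, so $A'\ge f_k$. Let $k<n\le r$. By Lemma 1(a), the function

$$f_{l,k}+S_{k,n}=\min_{l\le i<k}(c_i+S_{i,n})$$

attains its minimum in $\{y_{l+1},\dots,y_r\}$. Together with (A.1), this yields

$$\min(A'+S_{k,n})=\min\Bigl\{\min_X(f_l+S_{l,n}),\ \min_X(f_{l,k}+S_{k,n})\Bigr\}=\min_X(f_k+S_{k,n}).$$

So (A.1) holds throughout. At a leaf, (A.1) and (2) show that $z_r$ and $v_r$ are correct. The returned envelopes are correct by (1).

A balanced search tree finds and sorts $V$ in $\mathcal O(N\log K)$ time. The samples of each phase are sorted once, and the sorted list is split during the recursion. A call on $m$ samples passes tables with at most $5m+1$ entries to its children. By Lemma 1(b), a call therefore costs $\mathcal O(m)$ apart from its recursive calls, except that the first call of a phase costs $\mathcal O(K)$. One phase takes $\mathcal O(K\log K)$ time and $\mathcal O(K)$ working memory. There are $\lceil N/K\rceil\le2N/K$ phases. □

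**Proof of Lemma 4.** Say that $(P,a)$ *represents* a function $f$ if $a\ge f$ on $P$, and every convex kink $u$ of $f$ lies in $P$ and satisfies $a(u)=f(u)$. Deleting a point with $a(u)>f(u)$ preserves this property. We show by induction that $(P,a)$ represents $f_n$ after sample $n$.

Before sample $n$, it represents $g_n$. For $n=1$ this holds because $g_1$ is constant. For $n>1$, a point with $g_n=c_{n-1}$ maximizes $g_n$ and so is not a convex kink. Near every other point, $g_n=f_{n-1}$. Also $a\ge f_{n-1}\ge g_n$ on $P$.

Step 1 preserves the representation. In step 2, $g_n$ has no convex kink strictly between the two neighbours of $y_n$, where a missing neighbour is read as $\pm\infty$. So $g_n$ is concave between them, and $g_n\le\lambda_n$ there, ends included. A deleted neighbour thus satisfies $a(u)>\lambda_n(u)\ge g_n(u)$, and the representation is preserved.

When the deletions stop, the neighbours lie on or below $\lambda_n$, while the new point lies on it. This is the condition in (O3). Now $a(y_n)=g_n(y_n)$ in all cases. Step 3 can create a convex kink only at $y_n$, so $(P,a)$ then represents $f_n$.

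Since $f_n(v)\to\infty$ as $|v|\to\infty$, its leftmost minimizer is a convex kink. This proves the statements about minima. Finally, there are $N$ additions, at most $N$ insertions, and hence at most $N$ deletions. □

**Proof of Lemma 5.** A point $p$ is a vertex exactly when some affine function $\lambda$ satisfies $\lambda(p)=a(p)$ and $\lambda<a$ at all other points of $P\cap[u,v]$. After (O1), add to $\lambda$ a supporting line of $w|\cdot-x|$ at $p$. After (O2), keep $\lambda$.

After an insertion inside $[u,v]$, again keep $\lambda$. Both neighbours of the new point lie in $[u,v]$. They are on or above $\lambda$, and at least one is strictly above it. By the condition in (O3), the new point is strictly above $\lambda$. □

**Proof of Lemma 6.** If $b$ is a vertex, then all edges are good and $s<s'$, so the claims hold. Otherwise, let the bridge line have slope $s^*$ and height $\eta^*$ at $b$. Let $\eta$ and $\eta'$ be the heights at $b$ of the lines through $e$ and $e'$.

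If $e$ is good, then $s<s^*$ and its line passes on or below $p$, so $\eta<\eta^*$. If $e$ is bad, it lies to the right of $p$ and on or above the bridge line. Its slope is at least that of the edge of $\mathcal H[u,b]$ leaving $p$, so $s\ge s^*$ and $\eta\ge\eta^*$. Symmetrically, a good $e'$ has $s'>s^*$ and $\eta'<\eta^*$, and a bad $e'$ has $s'\le s^*$ and $\eta'\ge\eta^*$.

Thus $s<s'$ excludes two bad edges, and $s\ge s'$ excludes two good ones. The line of a good edge is strictly lower at $b$ than that of a bad edge. This proves (a).

For (b), the line of a good $e'$ passes strictly below the vertex $p$. The line of a bad $e'$ has height

$$\eta'-s'(b-p)\ge\eta^*-s^*(b-p)=a(p)$$

at $p$. The statement for $e$ is symmetric. □

**Proof of Proposition 7.** *Correctness.* An untouched group has the same ends and cells as before and does not contain $x$. Its heights change by an affine function, so its bridges and links stay valid. Since $I_h\subseteq I_{h+1}$, the groups above a touched group are touched, and the nodes can be opened from the top down. After step 2, every current pointer comes from an untouched node or from a valid $0$-cell.

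Let $h>\rho$. If $P_h$ is empty, everything at level $h$ or above is a single point and needs no bridge. Otherwise the operation changes neither the sets $P_{h'}$ with $h'\ge h$ nor the rightmost point of maximal rank. Hence every kept node that has a bridge retains its span and separator.

In particular, a deleted bridge end of a kept node is not an end of the span, so its replacement exists. In an inner node, the replacement is read from the child's list just after the node is opened. In an outer node, it is read from the pieces in $\mathcal O(D)$ time. By Lemma 5, the starting vertices are still vertices after the operation. The searches therefore find the new bridge by Lemma 6.

*Counting new vertices.* For a kept node or block, let $\delta$ be the number of points that become vertices of its hull in the current operation. No surviving old vertex lies strictly between the two starting vertices of a node. So each search advances by at most $\delta$ vertices.

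Regard a reinserted value as a new point. By Lemma 5, each point becomes a vertex at most once during the lifetime of a node or block. Over that lifetime,

$$\sum\delta\ \le\ \#\{\text{points in the span at creation}\}+\#\{\text{later insertions into the span}\}.\tag{A.2}$$

We charge the first term to the operation that creates the node or block, and each unit of the second to the corresponding insertion.

Given the first set of ranks, all hulls, starting vertices and targets are fixed. We may therefore use the expected bounds for the block lists conditionally on those ranks, and average over them afterwards.

*Inner nodes and blocks.* Put

$$\kappa_h=1+|(P_h\setminus\{x\})\cap I_h|,\qquad \nu_h=1+|(P\setminus\{x\})\cap I_h|.$$

These variables are independent of $\rho$. For $h\le H-2$, count the points outwards from $x$ up to the first one of rank at least $h+1$. On each side, the contributions to $\kappa_h$ and $\nu_h$ are dominated by geometric variables with means $2$ and $2^{h+1}$. For $h=H-1$, the variable $\kappa_h-1$ is binomial with mean at most $1$, and $\nu_h\le K\le2^h$. In both cases, using the Cauchy–Schwarz inequality for the last bound,

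$$\mathbb E\kappa_h^2=\mathcal O(1),\qquad \mathbb E\nu_h^2=\mathcal O(4^h),\qquad \mathbb E\,\kappa_h\nu_h=\mathcal O(2^h).$$

The touched groups of level $h$ have at most $\kappa_h$ inner nodes, each spanning at most $\nu_h$ points. A kept node costs $\mathcal O(1+\delta)$. A rebuilt node or block list costs $\mathcal O(\nu_h+H)$, including its lookups and its charge from (A.2).

At most two blocks with more than one point contain $x$. In a kept block, an old hull edge whose closed span avoids $x$ remains an edge. Indeed, its ends remain vertices, and the heights between them change affinely. So the block list changes only in one stretch around $x$, which can be read from the linked list.

The only skip pointers needing new links are those that meet or cross this stretch. On each level, their ends outside the stretch, together with their states, were found by the search for $x$ in step 1. The repair thus takes expected time $\mathcal O(H+\delta)$.

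After charging by (A.2), the cost of inner nodes and blocks per operation is

$$\mathcal O\Bigl(H+\sum_{h<H}\kappa_h+\sum_{h\le\rho}\kappa_h(\nu_h+H)\Bigr).$$

Its expectation is $\mathcal O\bigl(H+\sum_{h<H}2^{-h}(2^h+H)\bigr)=\mathcal O(H)$.

*Outer nodes.* For each $D$, at most two outer nodes with a bridge contain $x$. By (3), and apart from the charges to their creation, the kept nodes cost $\mathcal O(2+4+\dots+H)=\mathcal O(H)$ per operation.

A rebuilt node of type $(h,D)$ spanning $\nu$ points costs $\mathcal O(D+2^{-D}\nu)$. By (3) and (A.2), this includes the charge for its later searches. For a node on the right side, $\nu-1$ is at most the number of points of $P\setminus\{x\}$ counted from the right up to the first one of rank at least $h+D$, or all of them if there is none. This count is independent of $\rho$ and has mean at most $2^{h+D}$; for $h+D=H$, use $K\le2^H$. The left side is treated in the same way.

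The node is rebuilt with probability at most $2^{-h}$, so its expected rebuilding cost is $\mathcal O(2^{-h}D+1)$. There are $\mathcal O(H)$ outer nodes, and $\sum_DD\sum_h2^{-h}=\mathcal O(H)$. The total is again $\mathcal O(H)$ per operation.

*Queries and remaining work.* Updating the explicit states, the partial sums and the sets $P_h$ takes expected time $\mathcal O(H)$. So do height and neighbour queries. To find the minimum, list the pieces of each of the two outer roots and search for the last edge of negative slope. If there is none, take the left end. This requires a scan of at most $H$ pieces and one skip list search on each side. Initialization takes $\mathcal O(K)$ time. □

**Proof of Theorem 8.** Run the variant of Algorithm 1 from Section 3.1 in phases of $K$ samples. Its tables are correct by (1). Since Lemma 1(b) holds for arbitrary weights on the line, the time analysis of Theorem 3 gives $\mathcal O(N\log K)$ for everything except the work on $P$.

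By Lemma 4, that work consists of $\mathcal O(N)$ operations and queries and yields all $(z_n,v_n)$. The sequence of operations is determined by the input, because the answers to the queries do not depend on the random choices. Proposition 7 therefore applies. □

**Proof of Proposition 9.** Store $f_n|_V$ in a Li–Chao tree (Li, 2026). This is a balanced tree over $V$ whose nodes hold affine functions; the value at a leaf is the minimum along its root path. Evaluating at a point, or taking the minimum with an affine function on a subtree, costs $\mathcal O(\log K)$.

To add $w_nd(\cdot,y_n)$ we use a folklore extension. Descend to its at most two breakpoints, moving the function of each visited internal node into both subtrees. The increment is affine on each remaining subtree and is stored there as a pending summand. This costs $\mathcal O(\log^2K)$ per sample and supplies all values $g_n(y_n)$.

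Also keep an array $a$ on $V$, initially equal to $c_0$. At sample $n$, set $a(y_n)=g_n(y_n)$ and add $w_nd(\cdot,y_n)$. Then $a\ge f_n$ by induction. By Lemma 1(a), $z_n=c_i+S_{i,n}(y_j)$ for some $i<j\le n$. Take $j$ to be the last occurrence of that value up to $n$. Then

$$a(y_j)=g_j(y_j)+S_{j-1,n}(y_j)\le c_i+S_{i,n}(y_j)=z_n,$$

so $\min a=z_n$.

Store $a$ in the balanced bridge tree of Overmars & van Leeuwen (1981). There, finding the minimum or recomputing one bridge from those below it costs $\mathcal O(\log K)$. Adding an affine function on a subtree preserves its bridges and can be left pending, as in Shen Xin (2026). Each sample therefore changes only $\mathcal O(\log K)$ bridges. □

**Proof of Theorem 10.** For bounded $K$, writing the output already takes $\Omega(N)$ time, so let $K$ be large. We first take $X=\mathbb R$. Put

$$k=\lfloor K/8\rfloor,\qquad m=k\lfloor N/(8k)\rfloor,\qquad B=4mk,\qquad\gamma=\tfrac32mB.$$

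Then $N/16\le m\le N/8$. Let $\mu_1\le\dots\le\mu_m$ contain each of $1,\dots,k$ equally often, and put $M_i=(B+\mu_i)/2$. For $\xi\in[0,k]^m$ with $\sum_i\xi_i=\sum_i\mu_i$, define

$$y(\xi)=(\underbrace{0,\dots,0}_{m},\ \xi_1,\dots,\xi_m,\ M_1,M_1,\dots,M_m,M_m,\ \underbrace{B,\dots,B}_{N-4m}).$$

Let $Z(\xi)$ be the optimal Potts value, and let $\Sigma_j(\xi)$ be the sum of the $j$ smallest entries of $\xi$. We claim that

$$Z(\xi)\ge\gamma+mB\iff\Sigma_j(\xi)\le\Sigma_j(\mu)\ \text{ for all }0\le j\le m.\tag{A.3}$$

Consider a fit with two segments, split after position $2m+2j$. The $m+j$ smallest samples of the first segment sum to $\Sigma_j(\xi)$, and $B$ is a median of the second segment. The least possible deviation is therefore

$$\sum_i\xi_i+2\sum_{i\le j}M_i-2\Sigma_j(\xi)+2\sum_{i>j}(B-M_i)=mB+2\bigl(\Sigma_j(\mu)-\Sigma_j(\xi)\bigr).$$

A split at an odd position between $2m$ and $4m$ separates two equal samples. For fixed levels, its deviation is the mean of those of the two adjacent splits. To prove (A.3), it remains to show that every other fit costs at least $\gamma+mB=\frac52mB$.

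Let $\bar y$ consist of $2m$ zeros, $2m$ entries $B/2$, and $N-4m\ge4m$ entries $B$. Then $\|y(\xi)-\bar y\|_1\le2mk=B/2$. We bound deviations from $\bar y$ by pairing samples within a segment and applying the triangle inequality.

- Two or more jumps cost at least $2\gamma=3mB$.
- For a constant fit, pair every zero and every entry $B/2$ with an entry $B$. The deviation from $\bar y$ is at least $3mB$.
- For a single jump after a position less than $2m$, the second segment contains a zero and all entries $B/2$. Pairing these with entries $B$ gives at least $mB+B$.
- For a single jump after a position greater than $4m$, pair one zero with an entry $B$ and the other zeros with entries $B/2$. This gives at least $mB+B/2$.

In the last three cases, subtract $B/2$ and add the jump penalty, if any. The result is at least $\frac52mB$, which proves (A.3).

Suppose now that the conditions in (A.3) hold and that $\sum_i\xi_i^2=\sum_i\mu_i^2$. Let $\xi_{(i)}$ be the sorted entries. Summation by parts gives

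$$\sum_i\mu_i(\xi_{(i)}-\mu_i)=\sum_{j=1}^{m-1}(\mu_{j+1}-\mu_j)\bigl(\Sigma_j(\mu)-\Sigma_j(\xi)\bigr)\ge0.$$

Hence

$$\sum_i(\xi_{(i)}-\mu_i)^2=-2\sum_i\mu_i(\xi_{(i)}-\mu_i)\le0,$$

and $\xi$ is a rearrangement of $\mu$. Conversely, every rearrangement satisfies all these conditions. Thus one call to the Potts solver and $\mathcal O(N)$ further operations decide whether a vector in $\mathbb R^m$ is a rearrangement of $\mu$. There are at least $(k!)^{m/k}=2^{\Omega(m\log k)}$ rearrangements. For each of them, $y(\xi)$ has $2k+2\le K$ distinct values.

Ben-Or (1983) proved that a subset of $\mathbb R^m$ accepted by an algebraic computation tree of depth $T$ has at most $2^{\mathcal O(T+m)}$ connected components. Fix the random bits of our test, and make it reject if it has not finished after $T$ steps. It then accepts a finite set of rearrangements, which has at most $2^{\mathcal O(T+m)}$ elements.

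Take $T=\varepsilon m\log k$ with a small absolute constant $\varepsilon>0$. For large $k$, the test needs more than $T$ steps on at least half of the rearrangements. Averaging over the random bits gives a rearrangement with expected time at least $T/2$. After subtracting the $\mathcal O(N)$ extra operations, the solver needs $\Omega(N\log K)$ expected time.

For $X=\mathbb T$, divide the data and $\gamma$ by $B$. The data then lie in $[0,1]$, where arc length equals ordinary distance. By Lemma 1(a), both problems have solutions with levels in $V$, so their optimal values agree. □

**Proof of Corollary 11.** Let $z_n^j$ be the least deviation on $y_1,\dots,y_n$ with at most $j$ jumps. The proofs of Theorems 3 and 8 compute $(z_n,v_n)$ for general entry costs. Taking $c_0=0$ and $c_i=1+S_{0,N}(y_1)$ for $i\ge1$ gives $z_n=z_n^0$. Taking $c_0=0$ and $c_i=z_i^{j-1}$ gives $z_n=z_n^j$. So $J+1$ runs suffice. Backtracking, with $j$ lowered by one after each segment, recovers each solution in $\mathcal O(N)$ time.

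The optimal Potts value is $\min_{0\le j\le L}(\gamma j+z_N^j)$, and a solution for a minimizing $j$ solves $(\mathcal P_\gamma)$. As in Storath *et al.* (2017, Section 4), the lower envelope of these $L+1$ lines gives the corresponding intervals of $\gamma$. Their slopes are sorted, so the envelope is found in $\mathcal O(L)$ time. □
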